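# A SHORT CONVERGENCE ANALYSIS OF A SYMMETRIC RANK-ONE TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrd, Khalfan, and Schnabel showed that a trust region method that makes the symmetric rank-one (SR1) update after every trial step converges $(n+1)$-step q-superlinearly. They assume that the iterates stay in a compact convex set whose only stationary point has a positive definite Hessian, that the Hessian is Lipschitz continuous near that point, that the Hessian approximations are bounded, and that every update passes the usual test on its denominator. This paper gives a short, self-contained proof of their theorem. The proof passes to a limit in which the update is exactly the SR1 update for a quadratic function, so that a count of dimensions replaces the perturbation estimates of the earlier analysis. The objective need only be twice continuously differentiable: the Lipschitz assumption is not used.

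**Key words.** quasi-Newton method, symmetric rank-one update, trust region method, superlinear convergence

**AMS subject classifications.** 65K05, 90C53

## 1. Introduction.

The behavior of the symmetric rank-one (SR1) update on a quadratic function of $n$ variables is easy to explain. Each nontrivial update lowers the rank of the error in the Hessian approximation, so at most $n$ such updates can occur. The known convergence theory for nonquadratic functions is considerably harder. In this paper we show that the basic rate of convergence theorem for the SR1 trust region method can be deduced from the quadratic case by compactness.

We consider the problem

$$\text{minimize } f(x),\quad x\in R^n. \tag{1.1}$$

Let $x_k$ be an iterate, $s_k$ a trial step, and $B_k$ a symmetric approximation to the Hessian. Write

$$g_k=\nabla f(x_k),\qquad y_k=\nabla f(x_k+s_k)-g_k,\qquad v_k=y_k-B_ks_k .$$

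The SR1 update is

$$B_{k+1}=B_k+\frac{v_kv_k^T}{s_k^Tv_k}, \tag{1.2}$$

where it is understood that $B_{k+1}=B_k$ if $v_k=0$.

Conn, Gould, and Toint [1991] estimated how well the matrices (1.2) continue to satisfy earlier secant equations. For convergent iterates, safeguarded denominators, and uniformly linearly independent steps, they deduced that $B_k$ tends to the Hessian at the limit. Khalfan, Byrd, and Schnabel [1993] removed the independence assumption. Building on that estimate, they showed for bounded $\{B_k\}$ that the approximation is accurate along at least one of any $n+1$ consecutive steps near the solution. This gave $(n+1)$-step q-superlinear convergence of a line search method, provided the matrices remain positive definite.

Byrd, Khalfan, and Schnabel [1996], cited below as BKS, obtained the same rate for a trust region method without assuming that $B_k$ is positive definite. Their Theorem 2.7 is our subject. It is quoted in Nocedal and Wright [2006, Theorem 6.7], and Huang, Absil, and Gallivan [2015] carried it and its proof over to Riemannian manifolds. We know of no proof that follows a different route. The explicit rates of Ye, Lin, Zhang, and Chang [2021] concern another method, in which the matrices are rescaled so that they dominate the Hessian.

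Our proof looks at the iterations $k+j$, where the offset $j$ ranges over all integers and $k$ tends to infinity along a subsequence. The limiting matrices obey the SR1 recursion of a quadratic, so they are exact along the step at all but $n$ offsets. Moreover, the limiting process has an infinite past of such steps, and this forces the trust region to be inactive at them. We need no estimate for earlier secant equations, no measure of near linear dependence, and no count of radius increases against decreases.

Several ingredients are borrowed. The quadratic property of the update is classical; see Fiacco and McCormick [1968], and see Ye et al. [2021, proof of Lemma 8] for its formulation in terms of null spaces. Our notion of an accurate step is that of Dennis and Moré [1974]. The idea of comparing the radius with $[f(x_k)-f(x_*)]^{1/2}$, where $x_*$ is the solution, is due to BKS, and Lemmas 2.2 and 2.4 below are streamlined versions of arguments of theirs. Taking limits of time translates is a standard device in dynamical systems (Sell [1967]). The contribution here is to use that device in place of the quantitative part of the SR1 analysis.

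In §2 we state the method and prove the theorem, including global convergence, using only calculus and linear algebra. In §3 we compare the argument with that of BKS.

As in BKS, $\|\cdot\|$ is any fixed vector norm or the matrix norm it induces. By equivalence of norms, $|a^Tb|$ and $\|ab^T\|$ are at most a constant times $\|a\|\|b\|$. We write $a_k\asymp b_k$ if $a_k=O(b_k)$ and $b_k=O(a_k)$.

## 2. Convergence results.

The method judges a trial step by the actual reduction, the predicted reduction, and their ratio:

$$\text{ared}_k=f(x_k)-f(x_k+s_k),\qquad \text{pred}_k=-g_k^Ts_k-\tfrac12 s_k^TB_ks_k,\qquad \rho_k=\frac{\text{ared}_k}{\text{pred}_k}.$$

The following is Algorithm 2.1 of BKS in this notation.

**ALGORITHM 2.1.** The data are $x_0$, a symmetric matrix $B_0$, a radius $\Delta_0>0$, and constants $0<\eta<0.1$, $0<\tau_1<1<\tau_2$, and $\sigma_1,\sigma_2>0$. For $k=0,1,2,\dots$:

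1) Stop if $g_k=0$.

2) Select any $s_k$ with $\|s_k\|\le\Delta_k$ such that

$$\text{pred}_k\ge\sigma_1\|g_k\|\min\{\Delta_k,\ \sigma_2\|g_k\|/\|B_k\|\}, \tag{2.1}$$

$$B_ks_k=-g_k\quad\text{if }\ \|s_k\|<0.8\Delta_k. \tag{2.2}$$

3) If $\rho_k>\eta$, accept the step: $x_{k+1}=x_k+s_k$. Otherwise reject it: $x_{k+1}=x_k$.

4) Let

$$\Delta_{k+1}=\begin{cases}\tau_2\Delta_k&\text{if }\rho_k>0.75\text{ and }\|s_k\|\ge0.8\Delta_k,\\ \tau_1\Delta_k&\text{if }\rho_k<0.1,\\ \Delta_k&\text{otherwise.}\end{cases}$$

5) Obtain $B_{k+1}$ from (1.2), whether or not the step was accepted.

If $B_k=0$, the minimum in (2.1) is taken to be $\Delta_k$. By (2.1), $\text{pred}_k>0$, so $s_k\ne0$ and $\{f(x_k)\}$ is nonincreasing. Every rejection multiplies the radius by $\tau_1$, and the radius grows only at accepted steps. We call $s_k$ *interior* if $\|s_k\|<0.8\Delta_k$.

*Assumptions.*

(A1) The algorithm never stops, and all $x_k$ lie in a compact convex set $D$. The function $f$ is twice continuously differentiable on $D$ (meaning, as usual, on an open set containing $D$). It has exactly one stationary point $x_*$ in $D$, and $H=\nabla^2f(x_*)$ is positive definite.

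(A2) There is $r\in(0,1)$ such that $|s_k^Tv_k|\ge r\|s_k\|\|v_k\|$ for all $k$.

(A3) There is $M>0$ such that $\|B_k\|\le M$ for all $k$.

These are the assumptions of BKS with the Lipschitz condition on $\nabla^2f$ deleted. The matrices $B_k$ may be indefinite or singular, and rejected trial points may lie outside $D$.

We begin with global convergence, which is known from the theory of Shultz, Schnabel, and Byrd [1985]. The usual lower bound on the radius involves the smallest gradient met so far; see, e.g., Rieussec and Bastin [2026]. Here Step 4 and (2.2) give a bound in terms of the current gradient. This leads directly to $g_k\to0$, as it does for the gradient-scaled radii of Curtis, Lubberts, and Robinson [2018], and it will also shorten the local analysis.

**THEOREM 2.1.** *Let Algorithm 2.1 satisfy* (A1) *and* (A3). *Then there is $c>0$ such that*

$$\Delta_k\ge c\|g_k\|\quad\text{and}\quad \text{pred}_k\ge c\|g_k\|^2\quad\text{for all }k, \tag{2.3}$$

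*and $x_k\to x_*$.*

*Proof.* Choose $\delta>0$ and $L$ so that $\nabla^2f$ is continuous, with norm at most $L$, at all points within distance $\delta$ of $D$. Put $q_k=\|g_k\|/\Delta_k$.

Suppose that $q_k$ is large. Since the gradients are bounded on $D$, we then have $\Delta_k\le\delta$, and Taylor's theorem and (A3) give $|\text{ared}_k-\text{pred}_k|\le C\Delta_k^2$ with $C$ independent of $k$. Once $q_k\ge M/\sigma_2$, (2.1) gives $\text{pred}_k\ge\sigma_1q_k\Delta_k^2$, so that $|\rho_k-1|\le C/(\sigma_1q_k)$. Once $q_k>M$, we have $\|B_ks_k\|<\|g_k\|$, so by (2.2) the step is not interior. Hence there is a constant $Q$ such that $q_k\ge Q$ implies $\Delta_{k+1}=\tau_2\Delta_k$. We may take $Q\ge L/(\tau_2-1)$. Since $\|g_{k+1}\|\le\|g_k\|+L\Delta_k$,

$$q_{k+1}\le\frac{q_k+L}{\tau_2}\le q_k\ \text{ if }q_k\ge Q,\qquad q_{k+1}\le\frac{Q+L}{\tau_1}\ \text{ if }q_k<Q.$$

Thus $\{q_k\}$ is bounded. Together with (2.1) and (A3), this gives (2.3).

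Infinitely many steps are accepted, since otherwise $g_k$ would eventually be constant and nonzero while $\Delta_k\to0$, contrary to (2.3). An accepted step lowers $f$ by at least $\eta c\|g_k\|^2$, and $f$ is bounded below on $D$. So $g_k\to0$ along the accepted iterations. At a rejected iteration $k$ we have $g_k=g_i$, where $i$ is the next accepted iteration. Hence $g_k\to0$, and by (A1) the only cluster point of the bounded sequence $\{x_k\}$ is $x_*$. □

Since rejected steps enter the update, we need to know that they too become short.

**LEMMA 2.2.** *Under* (A1) *and* (A3), $s_k\to0$.

*Proof.* The numbers $d_k=(\tau_2/0.8)\sup_{i\ge k}\|x_{i+1}-x_i\|$ decrease to zero. If the radius grows at iteration $k$, then $\Delta_{k+1}\le d_k$. Hence $\max\{\Delta_k,d_k\}$ is nonincreasing, and so $\Delta_k$ has a finite limit $\Delta$. If infinitely many steps are rejected, then $\Delta=\tau_1\Delta$, and $\|s_k\|\le\Delta_k\to0$. Otherwise $s_k=x_{k+1}-x_k$ for large $k$, and again $s_k\to0$. □

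Since $x_k\to x_*$, $s_k\to0$, and the Hessian is continuous, Taylor's theorem gives

$$y_k=Hs_k+o(\|s_k\|),\qquad \text{ared}_k-\text{pred}_k=\tfrac12s_k^T(B_k-H)s_k+o(\|s_k\|^2). \tag{2.4}$$

Let $e_k=\|x_k-x_*\|$ and $h_k=[f(x_k)-f(x_*)]^{1/2}$. As $f(x_k)$ decreases to $f(x_*)$, the sequence $\{h_k\}$ is well defined and nonincreasing. Because $H$ is positive definite,

$$e_k\asymp\|g_k\|\asymp h_k. \tag{2.5}$$

The next lemma is the only place where the SR1 formula is used. The offset $j$ may be negative; for each fixed $j$, the index $k+j$ is nonnegative once $k$ is large.

**LEMMA 2.3.** *Assume* (A1)–(A3). *Every infinite set of iteration indices has an infinite subset $\mathcal K$ such that, for all integers $j$ with at most $n$ exceptions,*

$$(B_{k+j}-H)s_{k+j}=o(\|s_{k+j}\|)\quad\text{as }k\to\infty\text{ in }\mathcal K. \tag{2.6}$$

*Proof.* By (A3) and a diagonal selection, there is an infinite subset $\mathcal K$ along which the limits

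$$E_j=\lim\,(B_{k+j}-H),\qquad u_j=\lim\frac{s_{k+j}}{\|s_{k+j}\|}$$

exist for every integer $j$. Each $E_j$ is symmetric, and (2.6) is equivalent to $E_ju_j=0$. By (2.4),

$$\frac{v_{k+j}}{\|s_{k+j}\|}\to-E_ju_j\quad\text{along }\mathcal K.$$

If $E_ju_j=0$, then $E_{j+1}=E_j$, because (1.2) and (A2) give $\|B_{i+1}-B_i\|=O(\|v_i\|/\|s_i\|)$.

If $E_ju_j\neq0$, then (A2) gives $|u_j^TE_ju_j|\ge r\|E_ju_j\|>0$ in the limit. We may therefore pass to the limit in (1.2) at iteration $k+j$, after dividing numerator and denominator by $\|s_{k+j}\|^2$. The result is

$$E_{j+1}=E_j-\frac{E_ju_ju_j^TE_j}{u_j^TE_ju_j}.$$

This matrix annihilates $\ker E_j$. It also annihilates $u_j$, which is not in $\ker E_j$.

Thus $\dim\ker E_j$ is nondecreasing in $j$, and it increases strictly whenever $E_ju_j\ne0$. Since it lies between $0$ and $n$, this happens for at most $n$ values of $j$. □

Next we record what the algorithm does at steps along which the approximation is accurate.

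**LEMMA 2.4.** *Assume* (A1) *and* (A3), *and let $(B_i-H)s_i=o(\|s_i\|)$ as $i\to\infty$ in an infinite set $\mathcal I$. Then*

(a) *$\|s_i\|=O(h_i)$ along $\mathcal I$;*

(b) *$h_{i+1}=o(h_i)$ along any infinite subset of $\mathcal I$ on which the steps are interior;*

(c) *$h_{i+1}/\Delta_{i+1}\le\tau_2^{-1}\,h_i/\Delta_i$ for all large $i\in\mathcal I$.*

*Proof.* All estimates are along $\mathcal I$. Since $\text{pred}_i>0$,

$$s_i^THs_i+o(\|s_i\|^2)=s_i^TB_is_i<-2g_i^Ts_i .$$

As $H$ is positive definite, $\|s_i\|=O(\|g_i\|)$, and (a) follows from (2.5). By (2.4) and (2.3),

$$\text{ared}_i-\text{pred}_i=o(\|s_i\|^2)=o(\|g_i\|^2)=o(\text{pred}_i).$$

So for large $i$ we have $\rho_i>0.75$, and the step is accepted. At interior steps, (2.2) and (2.4) then give

$$g_{i+1}=y_i+g_i=y_i-B_is_i=o(\|s_i\|)=o(\|g_i\|),$$

and (b) follows from (2.5).

Finally, let $i\in\mathcal I$ be large. If $s_i$ is interior, then $\Delta_{i+1}=\Delta_i$, and $h_{i+1}\le h_i/\tau_2$ by (b). If not, then $\Delta_{i+1}=\tau_2\Delta_i$ and $h_{i+1}\le h_i$. This proves (c). □

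We can now prove the main result, which contains Theorem 2.7 of BKS.

**THEOREM 2.5.** *Let Algorithm 2.1 satisfy* (A1)–(A3). *Then $x_k$ converges to $x_*$ at an $(n+1)$-step q-superlinear rate:*

$$\lim_{k\to\infty}\frac{\|x_{k+n+1}-x_*\|}{\|x_k-x_*\|}=0 .$$

*Proof.* By (2.5), it suffices to show that every infinite set of indices has an infinite subset along which $h_{k+n+1}=o(h_k)$. Take the subset $\mathcal K$ given by Lemma 2.3, and call the offset $j$ *accurate* if (2.6) holds. For each accurate $j$, Lemma 2.4 applies to the indices $k+j$, $k\in\mathcal K$. For every integer $j$ define

$$\theta_j=\limsup_{k\to\infty,\ k\in\mathcal K}\ \frac{h_{k+j}}{\Delta_{k+j}} .$$

By (2.3) and (2.5), the numbers $\theta_j$ have a common finite bound $\Theta$. Moreover,

$$\theta_{j+1}\le\theta_j/\tau_2\ \text{ for accurate }j,\qquad \theta_{j+1}\le\theta_j/\tau_1\ \text{ for all }j. \tag{2.7}$$

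The first inequality follows from Lemma 2.4(c). The second holds because $h_{i+1}\le h_i$ and $\Delta_{i+1}\ge\tau_1\Delta_i$ for all $i$.

Only finitely many offsets are inaccurate, so all offsets below some $J$ are accurate. For $j\le J$ and every $p\ge1$,

$$\theta_j\le\tau_2^{-p}\,\theta_{j-p}\le\tau_2^{-p}\,\Theta .$$

Hence $\theta_j=0$ for $j\le J$, and then for all $j$ by the second inequality in (2.7).

Now let $j$ be accurate. By Lemma 2.4(a), $\|s_{k+j}\|=O(h_{k+j})=o(\Delta_{k+j})$ along $\mathcal K$. With Lemma 2.4(b), this shows that

$$s_{k+j}\text{ is interior for large }k\in\mathcal K,\quad\text{and}\quad h_{k+j+1}=o(h_{k+j})\text{ along }\mathcal K. \tag{2.8}$$

At least one of the $n+1$ offsets $0,1,\dots,n$ is accurate. For that offset $j$, the monotonicity of $\{h_i\}$ gives

$$\frac{h_{k+n+1}}{h_k}\le\frac{h_{k+j+1}}{h_{k+j}}\to0\quad\text{along }\mathcal K.\qquad\square$$

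BKS remark, without giving a proof, that almost all iterations make superlinear progress. They also prove, as their Theorem 2.8, that almost all $B_k$ are positive semidefinite under a further condition on the steps. Both facts can be read off from (2.8).

**THEOREM 2.6.** *Let Algorithm 2.1 satisfy* (A1)–(A3), *let $\epsilon>0$, and let $\mathcal G$ be the set of indices $i$ for which $s_i$ is interior and $e_{i+1}\le\epsilon e_i$. Then*

$$\lim_{k\to\infty}\frac1k\,|\mathcal G\cap[1,k]|=1 .$$

*In particular, if interior steps are selected only when $B_i$ is positive semidefinite, then the proportion of positive semidefinite matrices among $B_1,\dots,B_k$ tends to one.*

*Proof.* Fix $p>n$. Suppose that for infinitely many $k$ the block $\{k,\dots,k+p-1\}$ has more than $n$ members outside $\mathcal G$, and apply Lemma 2.3 to these $k$. By (2.8) and (2.5), for large $k\in\mathcal K$ we have $k+j\in\mathcal G$ for every accurate $j\in\{0,\dots,p-1\}$. At most $n$ offsets are inaccurate, so this is a contradiction. Thus every sufficiently late block of length $p$ has at least $p-n$ members in $\mathcal G$, and the lower limit of $|\mathcal G\cap[1,k]|/k$ is at least $1-n/p$. Now let $p\to\infty$. □

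## 3. Comparison with the earlier analysis.

The proof in BKS uses a global convergence theorem and five lemmas, and it imports three results from other papers. Table A shows what replaces each part. In the table, KBS stands for Khalfan, Byrd, and Schnabel [1993].

TABLE A. *Ingredients of the two proofs.*

| Task | BKS | This paper |
|---|---|---|
| Convergence of the iterates | Theorem 2.1, quoting Shultz, Schnabel, and Byrd [1985] | Theorem 2.1, proved directly |
| Trial steps tend to zero | Lemma 2.2, by cases on $\liminf\Delta_k$ | Lemma 2.2, by one monotone sequence |
| Most steps are accurate | Lemma 2.3, quoting KBS Lemma 3.2, which rests on the estimate of Conn, Gould, and Toint [1991]; applied $p-n$ times in Lemma 2.4 | Lemma 2.3: a null space can grow at most $n$ times |
| Accurate steps succeed | Lemmas 2.4 and 2.5, the latter quoting KBS Lemma 3.3 | Lemma 2.4, from (2.3) and $g_{i+1}=y_i-B_is_i$ at interior steps |
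| The radius does not interfere | Lemma 2.6, balancing increases and decreases over blocks whose length depends on $n,\tau_1,\tau_2$ | (2.7): a bounded sequence that has contracted throughout an infinite past is zero |

The main saving is in the third row. The earlier argument does its linear algebra at finite $k$. It must therefore follow the errors in old secant equations through later updates, and then deal with steps that are only nearly dependent. In Lemma 2.3 the limit is taken first, and these errors vanish before any linear algebra is done. Only continuity of the Hessian is needed to take that limit.

The compactness argument gives no explicit constants. With a Lipschitz Hessian, the earlier lemmas bound the relative error along an accurate step by a multiple of the $n$th root of the largest distance from $x_*$ to the neighboring iterates and trial points. We do not recover that intermediate estimate. It is not part of Theorem 2.7 or Theorem 2.8 of BKS, both of which are proved above in full.
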